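# How many latent dimensions does continuous time cost? Sharp LEG ranks for scalar AR and ARMA models

Claude

*Autonomous unpublished manuscript*

Loper, Blei, Cunningham and Paninski [1] prove that Latent Exponentially Generated (LEG) kernels approximate every continuous integrable stationary kernel on the line. Their theorem gives no bound on the rank. They also propose turning an autoregression fitted to regularly spaced data into a LEG model, and leave the conversion open.

We carry out this conversion for scalar stationary models. **Every AR($p$) model is exactly a sampled LEG process of rank at most $2p$, and $2p$ cannot be lowered.** Moving-average terms change the picture. For each fixed scalar ARMA model with no exact representation, we find, up to model-dependent constants, the least rank that matches its covariance to within $\varepsilon$ at all integer lags. With $L=\log(1/\varepsilon)$, exactly four orders of growth occur:

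$$\log L,\qquad \log L\,\log\log L,\qquad \sqrt L,\qquad L/\log L .$$

- Section 1 collects known facts and earlier work.
- Section 2 defines the problem and states the three theorems.
- Section 3 treats autoregressions. Readers who only want the conversion can stop there.
- Section 4 gives the constructions for ARMA models.
- Section 5 proves the matching lower bounds. They hold for all LEG kernels, including those with observation noise, undamped modes or Jordan blocks.
- Section 6 lists what remains open.

## 1 Some known facts

### 1.1 Kernels and spectra

A scalar LEG kernel of rank $\ell$ is $K(t)+\Lambda^2\mathbf 1_{t=0}$, where $K(t)=Be^{-|t|G/2}B^\top$ and $G=NN^\top+R-R^\top$ is $\ell\times\ell$. We put

$$A=G/2,\qquad b=B^\top,\qquad T=e^{-A}.$$

The matrices $A$ that arise are exactly the real ones that are *accretive*, meaning $A+A^*\succeq0$.

An *exponential polynomial of order at most $\ell$* is a solution of a linear constant-coefficient differential equation of order $\ell$. Real functions on $[0,\infty)$ are extended evenly, and their spectrum is $\hat K(\omega)=2\int_0^\infty K(t)\cos(\omega t)\,dt$. The spectrum of $e^{-yt}$ is

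$$h_y(\omega)=\frac{2y}{y^2+\omega^2}.$$

Let $\|f\|_*=\int_0^\infty(|f|+|f'|+|f''|)$. Two integrations by parts give

$$|\hat f|\le 2\|f\|_*\,h_1. \tag{1}$$

**Proposition 1** (Realization; classical, see [2] and [1])**.** *An even, nonnegative, integrable rational function of degree at most $2\ell$ is the spectrum of a LEG kernel of rank at most $\ell$ with $\Lambda=0$. In particular, a real decaying exponential polynomial of order at most $\ell$ with nonnegative spectrum is such a kernel.*

*Proof.* Factor the function as $|u(i\omega)/v(i\omega)|^2$, with $u,v$ real polynomials, $v$ stable and $\deg u<\deg v\le\ell$. Drive a controllable realization of $u/v$ with white noise, and choose coordinates in which the stationary state covariance is $I$. The Lyapunov equation then says that $A$ is accretive. □

We also use Carleson's corona theorem with its polynomial bound [3], [4, Ch. VIII]. *If $f_1,f_2$ are analytic and bounded by $1$ on a half-plane, and $|f_1|+|f_2|\ge\delta$ with $0<\delta\le1$, then $f_1u_1+f_2u_2=1$ for some analytic $u_1,u_2$ with $\|u_i\|_\infty\le C\delta^{-C}$. Here $C$ is absolute.*

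### 1.2 Earlier work

Whether a discrete ARMA model is a sampled continuous-time ARMA model is known as the *embedding problem*. Chan and Tong [5] showed that an AR(1) model can require continuous-time order two. He and Wang [6] proposed, for $q<p$, the order $p$ plus the number of negative autoregressive roots. Brockwell [7] refuted this with AR(2) examples, and showed that order four suffices for AR(2) models with complex roots. Brockwell and Brockwell [8] proved that a moving-average root on the unit circle prevents embedding at every order. Further embeddability conditions appear in [9, 10, 11].

The closest results to ours are [7] and [8]. Theorem 1 extends the bound of [7] to all $p$, and Theorems 2 and 3 make the obstruction of [8] quantitative. Upper bounds for state-space approximation of particular kernels on a continuum of lags are known, for example [12]. We know of no earlier bounds on the order needed for approximate embedding.

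## 2 Definitions and results

**Definition 1.** Let $\phi,\psi$ be coprime real polynomials of exact degrees $p,q$, with $p+q\ge1$. Assume $\phi$ has no zeros in $|z|\le1$ and $\psi$ has none in $|z|<1$. The **ARMA($p,q$) model** has

$$S(z)=\frac{\psi(z)\psi(1/z)}{\phi(z)\phi(1/z)},\qquad g(\theta)=S(e^{i\theta}),\qquad \gamma(n)=\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)e^{in\theta}d\theta .$$

It is an **AR($p$) model** if $q=0$. We write $\mu=\min g$.

For $n\in\mathbb Z$, let $\gamma_e(n)$ be the sum of the residues of $S(z)z^{n-1}$ in $0<|z|<1$. This is the exponential part of $\gamma$. If $\nu_n$ is the residue at $0$, then

$$\gamma(n)=\gamma_e(n)+\nu_n\qquad(n\ge0).$$

We have $\nu_n=0$ for $n>q-p$, and $\nu_{q-p}\ne0$ when $q\ge p$.

When $q\le p$ we write $\nu=\nu_0=S(0)$. It acts as a white-noise variance, but it may be negative. The sequence $\gamma_e(|n|)$ then has spectral density $g-\nu$.

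**Definition 2.** For $\varepsilon\ge0$, let $\ell_\gamma(\varepsilon)$ be the least rank of a LEG kernel satisfying

$$|K(n)+\Lambda^2\mathbf 1_{n=0}-\gamma(n)|\le\varepsilon\quad\text{for all integers }n\ge0. \tag{2}$$

**Theorem 1** (Autoregressions)**.** *Every AR($p$) model has $\ell_\gamma(0)\le2p$, and rank at most $2p$ is achievable with $\Lambda=0$. Equality holds if $\phi$ has $p$ distinct negative roots.*

**Theorem 2** (The four rates)**.** *Fix an ARMA($p,q$) model and let $L=\log(1/\varepsilon)\to\infty$. Up to positive factors depending only on the model, $\ell_\gamma(\varepsilon)$ grows as follows.*

| Case | Model | Order of $\ell_\gamma(\varepsilon)$ |
|---|---|---|
| (a) | $\mu>0,\ q=p,\ \nu=\mu$ | $\log L$ |
| (b) | $\mu>0,\ q=p,\ \nu\notin[0,\mu]$ | $\log L\,\log\log L$ |
| (c) | $\mu>0,\ q>p$ | $\sqrt L$ |
| (d) | $\mu=0$ | $L/\log L$ |

The remaining models have $q\le p$ and $0\le\nu<\mu$, and they are exactly representable. We check this in Section 4.1 only to show that the table is exhaustive, and claim no novelty for it.

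All four cases occur. Let $e_n$ be unit white noise.

- The model $x_n=\frac12x_{n-1}+e_n+\frac12e_{n-1}$ has $\nu=-1$ and is in case (b).
- The model $x_n=e_n+\frac12e_{n-1}$ is in case (c).
- The model $x_n=e_n-e_{n-1}$ is in case (d).
- Adding independent white noise to an ARMA(2,1) model with $\mu=0$ gives case (a).

Finally, no bound in terms of $p$ and $q$ holds even among exactly representable models.

**Theorem 3** (Exact rank near a unit root)**.** *Fix an ARMA($p,q$) model with $q<p$ and $\mu=0$, and let $\gamma_\delta(n)=\gamma(n)+\delta e^{-|n|}$. Then $\ell_{\gamma_\delta}(0)\asymp\log(1/\delta)$ as $\delta\downarrow0$.*

Below, $C$ denotes a constant that may change from line to line. It may depend on the model and on a lag that has been fixed, but never on $\ell$, $\varepsilon$ or $\delta$. For the upper bounds in Theorem 2 it suffices to reach error $C\varepsilon$.

## 3 From an autoregression to a LEG model

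The natural way to extend $\gamma$ to real lags is to replace $z^{n-1}$ by $z^{t-1}$ in the residue formula. This requires a branch cut, and a bad cut destroys positivity. We cut along a path on which $S$ decreases from $\mu$ to zero.

*Proof of Theorem 1.*

1. *The cut.* The rational function $1/S$ has poles only at $0$ and $\infty$. Choose $\theta_0$ with $g(\theta_0)=\mu$. Paths lift under nonconstant rational maps, so we can lift the ray $[1/\mu,\infty]$ under $1/S$, starting from $e^{i\theta_0}$. The lift is a simple, piecewise analytic arc. It never returns to the unit circle, because $1/S\le1/\mu$ there.

   Since $S(1/z)=S(z)$, we may replace the arc by its reciprocal, and $\theta_0$ by $-\theta_0$, so that it runs inside the disc. It then ends at $0$. Parameterize it as $e^{i\zeta(s)}$, where $\zeta$ is continuous and
   $$S(e^{i\zeta(s)})=s\quad(0<s\le\mu),\qquad \zeta(\mu)=\theta_0,\qquad \Im\zeta(s)\ge0 .$$

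2. *The kernel.* The disc slit along this arc is simply connected and contains every pole of $S$ in the disc. Take the branch of $\log z$ whose argument on the unit circle lies in $(\theta_0-2\pi,\theta_0)$. Let $F(t)$ be the sum of the residues of $S(z)z^{t-1}$ at these poles. Then $F$ is a decaying exponential polynomial of order $p$. Since $S(0)=0$, we have $F(n)=\gamma(n)$ for $n\ge0$. Hence $K=\Re F$ has order at most $2p$ and interpolates $\gamma$.

3. *Positivity.* Let $t>0$. Apply the residue theorem to the slit disc; a small circle around $0$ contributes nothing in the limit. Writing $\Gamma$ for the path $\zeta$, directed away from $\theta_0$, we get
   $$2\pi F(t)=\int_{\theta_0-2\pi}^{\theta_0}g(\theta)e^{it\theta}d\theta+(1-e^{-2\pi it})\int_\Gamma S(e^{i\zeta})e^{it\zeta}d\zeta .$$
   By parts, the last integral equals $\frac1{it}\big(-\mu e^{it\theta_0}+\int_0^\mu e^{it\zeta(s)}ds\big)$. Also $(1-e^{-2\pi it})/(it)=\int_{-2\pi}^0e^{it\theta}d\theta$. Taking real parts,
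   $$2\pi K(t)=\int_{\theta_0-2\pi}^{\theta_0}(g(\theta)-\mu)\cos(t\theta)\,d\theta+\int_0^\mu\!\!\int_{-2\pi}^0e^{-t\Im\zeta(s)}\cos\big(t(\theta+\Re\zeta(s))\big)\,d\theta\,ds .$$
   This is a nonnegative mixture of covariance kernels. Proposition 1 gives the upper bound.

4. *Sharpness.* Here we use the doubling of negative roots familiar from [5, 6]. Suppose $\gamma(n)=\sum_{j\le p}\alpha_jz_j^n$ with $\alpha_j\neq0$ and distinct $z_j\in(-1,0)$. If $K(n)=\gamma(n)$ for $n\ge1$, then each $z_j$ is an eigenvalue of $e^{-A}$. So the real matrix $A$ has a nonreal conjugate pair of eigenvalues with real part $-\log|z_j|$, for each $j$. Thus $\ell\ge2p$. □

## 4 Constructions for ARMA models

### 4.1 Interpolating the exponential part

For $k\ge3$, take the density of a sum of $2k$ independent uniform variables on $[-\frac1{4k},\frac1{4k}]$. Divide it by its value at $0$, which is at least $1$, and call the result $\kappa_k$. Then $\kappa_k\in C^4$ is supported in $[-\frac12,\frac12]$, with $\kappa_k(0)=1$ and $\hat\kappa_k\ge0$. Its $2k$-th derivative is a measure of total variation at most $(4k)^{2k}$.

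For a summable sequence $s$ put

$$I_ks(t)=\sum_{n\in\mathbb Z}s(|n|)\kappa_k(t-n).$$

This function interpolates $s$. Its spectrum is $\hat\kappa_k$ times the spectral density of $s(|n|)$.

**Lemma 1** (Interpolation by aliases)**.** *Let $s(n)=u^\top e^{-nZ}v$ be real for $n\ge0$, where the complex matrix $Z$ has its eigenvalues in $\Re z>0$. For integers $k\ge3$ and $J\ge\|Z\|$, there is a real decaying exponential polynomial $H$ of order at most $CJ$ with*

$$H(n)=s(n)\quad(n\ge0),\qquad \|H-I_ks\|_*\le CJ^3(k/J)^{2k}.$$

*Here $C$ depends only on $u,v,Z$. If $s(|n|)$ is nonnegative-definite, then for $0<\delta<\frac12$ we can arrange $\hat H\ge-\delta h_1$ with order $O(\log(1/\delta))$.*

*Proof.* For $t\ge0$ we have $I_ks(t)=u^\top e^{-tZ}\Pi(t)v$, where $\Pi(t)=\sum_ne^{(t-n)Z}\kappa_k(t-n)$. This function has period $1$, and $\Pi(0)=I$. Its Fourier coefficients are $\Pi_j=\int e^{t(Z-2\pi ij)}\kappa_k(t)\,dt$.

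For $|j|\ge\|Z\|$ we have $\|(Z-2\pi ij)^{-1}\|\le1/(4|j|)$. Integrating by parts $2k$ times therefore gives $\|\Pi_j\|\le C(k/|j|)^{2k}$. Replace $\Pi$ by

$$I+\sum_{|j|\le J}\Pi_j(e^{2\pi ijt}-1).$$

This preserves the values at integers, and changes $\Pi,\Pi',\Pi''$ by at most $CJ^3(k/J)^{2k}$. Let $H$ be the real part of the resulting function.

For the last claim take $J=3k$, with $k$ a large multiple of $\log(1/\delta)$, and use (1). □

The lemma applies to $\gamma_e$ and to $\gamma_e(n)-\delta e^{-n}$. We note that the spectral density of $e^{-|n|}$ is less than $3$. Proposition 1 now gives three consequences.

- *The exact case* $q\le p$, $0\le\nu<\mu$. Take $s(n)=\gamma_e(n)-\delta e^{-n}$ for a small fixed $\delta$. Use $K=H+\delta e^{-t}$ and $\Lambda^2=\nu$.
- *The upper bound in Theorem 3.* Take $s=\gamma_e$ and $K=H+\delta e^{-t}$.
- *The upper bound in case (a).* Take $s=\gamma_e$, $\delta=\nu/L$ and $K=H+\nu e^{-Lt}$. The spectrum is nonnegative because $h_L\ge h_1/L$. The error is at most $\nu\varepsilon$, and the order is $O(\log L)$.

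Cases (b) and (c) share a starting point. Put $d=q-p$, $\kappa=\kappa_3$, $\eta=\mu/4$ and $s(n)=\gamma_e(n)-\eta e^{-n}$. Use Lemma 1 to fix $H$ with $\|H-I_3s\|_*\le\eta/4$. For $t\ge0$ set

$$K_0=H+\eta e^{-t},\qquad K_1=K_0+\sum_{n=0}^d\nu_n\kappa(t-n).$$

Then $K_0$ is a fixed exponential polynomial interpolating $\gamma_e$, and $K_1$ interpolates $\gamma$. The sequence $\gamma(n)-\eta e^{-|n|}$ has spectral density at least $\eta$, so (1) gives

$$\hat K_1\ge\eta\hat\kappa+\tfrac\eta2h_1. \tag{3}$$

It remains to replace the splines by exponential polynomials without using up this margin.

### 4.2 Case (b)

**Proposition 2.** *If $\mu>0$ and $q=p$, then $\ell_\gamma(\varepsilon)=O(\log L\log\log L)$.*

*Proof.* Let $\sigma_y(t)=e^{-yt}\sin(\pi t)/(\pi t)$. It agrees with $\kappa$ at the integers, and $\hat\sigma_y(\omega)$ is the average of $h_y$ over $[\omega-\pi,\omega+\pi]$. Since $|(\log h_y)'|\le1/y$,

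$$e^{-\pi/y}\le\hat\sigma_y/h_y\le e^{\pi/y}. \tag{4}$$

Put $J=\lceil\log_2L\rceil$, $Y=2^J$ and $\bar h=\sum_{j=0}^Jh_{2^j}$. Consider

$$K_2=K_0+(\nu-\eta)\big[(\kappa-\sigma_1)+\sigma_1\big]+\frac\eta{J+1}\sum_{j=0}^J\sigma_{2^j}.$$

By (3) and (4),

$$\hat K_2\ge\frac\eta2h_1+\frac{\eta e^{-\pi}}{J+1}\bar h .$$

We make two replacements, one for each term of this margin.

1. *The term $\kappa-\sigma_1$.* It equals $r(t)\sin\pi t$, where $r\in C^2[0,\infty)$ and $r(t)=-e^{-t}/(\pi t)$ for $t\ge\frac12$. The span of the functions $e^{-jt}$, $j\ge1$, is dense for $\|\cdot\|_*$. To see this, approximate $(1-\partial)^2r$ in $L^1$ and twice apply $(1-\partial)^{-1}f(t)=\int_t^\infty e^{t-s}f(s)\,ds$. So we may replace $r$ by a fixed exponential polynomial while changing $\hat K_2$ by at most $\frac\eta2h_1$.

2. *The terms $\sigma_{2^j}$.* We use the standard device of Gauss quadrature on dyadic intervals. We have $\sigma_y-\sigma_{2y}=\int_y^{2y}f_s\,ds$, where $f_s(t)=e^{-st}\sin(\pi t)/\pi$ and
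   $$\hat f_s(\omega)=\frac1{(s-i\omega)^2+\pi^2}+\frac1{(s+i\omega)^2+\pi^2}.$$
   For $y\ge1$, this is analytic in $s$ and bounded by $C/(y^2+\omega^2)$ on the disc $|s-3y/2|\le y$. The $m$-point Gauss rule has positive weights and is exact through degree $2m-1$. It therefore approximates $\sigma_y-\sigma_{2y}$ with spectral error at most $C4^{-m}h_y$.

   Call this approximant $E_y$. It has order $2m$ and vanishes at every integer. Replace each $\sigma_{2^j}$ by $e^{-Yt}+\sum_{i=j}^{J-1}E_{2^i}$. Using (4) at $y=Y$, the total change in $\hat K_2$ is at most $C(4^{-m}+1/Y)\bar h$.

Take $m=\lceil\log_2J\rceil$. For large $L$ the resulting function $K$ has nonnegative spectrum and order $2mJ+O(1)$. Its values at the integers are $\gamma_e(n)+\nu e^{-Yn}$, so its error is at most $|\nu|\varepsilon$. □

### 4.3 Case (c)

The idea is to match $m$ lags exactly with terms that decay at rate about $m$.

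**Proposition 3.** *If $\mu>0$ and $q>p$, then $\ell_\gamma(\varepsilon)=O(\sqrt L)$.*

*Proof.* The products $W_m(t)=\prod_{j=d+1}^m(1-t/j)e^{t/j}$ converge locally uniformly to an entire function $W$ with no zeros in $[0,d+1)$. For complex $t$ they satisfy $|W_m(t)|\le e^{2|t|(1+\log m)}$.

Fix $0\le n\le d$ and let $u=\kappa(\cdot-n)/W$. This is a $C^4$ function on $[0,\infty)$ supported in $[0,d+\frac12]$. Its Szász approximant [13] is

$$u_m(t)=\mathbb E\,u(X/m),\qquad X\sim\text{Poisson}(mt).$$

It equals $e^{-mt}$ times a polynomial of degree at most $(d+1)m$. Its $i$-th derivative is the expectation of the $i$-th forward difference quotient of $u$ at $X/m$, with step $1/m$. Thus, for $i\le2$, we have $u_m^{(i)}\to u^{(i)}$ locally uniformly. For $t\ge3(d+1)$ we also have

$$|u_m^{(i)}(t)|\le C\,\mathbb P(X\le(d+1)m)\le Ce^{(d+1)m-(1-1/e)mt}\le Ce^{-mt/4}.$$

Put $F_{n,m}=W_mu_m$. It has order $O(m)$ and vanishes at $d+1,\dots,m$. By Cauchy's estimates for $W_m$, it and its first two derivatives are bounded by $Ce^{-mt/5}$ for $t\ge3(d+1)$ and large $m$. Hence $\|F_{n,m}-\kappa(\cdot-n)\|_*\to0$.

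The matrix $(F_{n,m}(j))_{0\le n,j\le d}$ tends to the identity. So there are coefficients $\nu_{n,m}\to\nu_n$ for which $K=K_0+\sum_n\nu_{n,m}F_{n,m}$ equals $\gamma$ at $0,\dots,m$. By (1) and (3), $\hat K\ge0$ for large $m$. At the remaining lags the error is at most $Ce^{-m^2/5}$. Take $m=\lceil\sqrt{5L}\rceil$. □

### 4.4 Case (d)

When $\mu=0$ there is no margin, so we build a spectrum that is nonnegative by construction.

**Proposition 4.** *Every ARMA model has $\ell_\gamma(\varepsilon)=O(L/\log L)$.*

*Proof.* Let $k$ be large. For $0\le j\le k$, let $X_j$ have density proportional to $x^{2j}(1+x^2)^{-2k-1}$ on $\mathbb R$. For $t\ge0$, its characteristic function is $e^{-t}$ times a polynomial of degree at most $2k$. The normalizing integral is at least $5^{-2k-1}$, as one sees on $[1,2]$. Therefore

$$\mathbb P(|X_j|>k^{1/32})\le2\cdot5^{2k+1}k^{-k/16}. \tag{5}$$

1. *Zeros at the first lags.* Put $m=\lfloor k^{1/8}\rfloor$ and $\theta_i=\pi(i+\frac12)/(m+1)$ for $0\le i\le m$. The variable $X_j^2/(1+X_j^2)$ is Beta distributed, with mean $(j+\frac12)/(2k+1)$ and variance at most $1/(8k)$. Choose $j_i$ so that this mean is within $1/k$ of $\theta_i^2/(\pi^2+\theta_i^2)\in[0,\frac12]$.

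   The function $u\mapsto\cos\big(n\pi\sqrt{u/(1-u)}\big)$ is bounded, and is $Cn^2$-Lipschitz on $[0,\frac34]$. Hence
   $$|\mathbb E\cos(n\pi X_{j_i})-\cos n\theta_i|\le Cm^2k^{-1/2}\qquad(0\le n\le m).$$
   The matrix $(\cos n\theta_i)_{n,i}$ sends the uniform probability vector to $(1,0,\dots,0)$. By orthogonality of the discrete cosines, its inverse has $\ell^\infty$ operator norm at most $2$. The perturbation above has $\ell^\infty$ operator norm $O(m^3k^{-1/2})=o(1)$.

   So there are weights $(1+o(1))/(m+1)$ which the perturbed matrix sends to $(1,0,\dots,0)$. They are positive and sum to $1$. The corresponding mixture $\Omega_1$ of the variables $\pi X_{j_i}$ has a characteristic function vanishing at $1,\dots,m$.

2. *Decay at the other lags.* Let $\Omega_2$ be an independent copy of $yX_0$, where $y=k^{15/16}$. We have $|1+(x+i/2)^2|\ge\frac34(1+x^2)$, so a contour shift bounds its characteristic function by $(4/3)^{2k+1}e^{-y|t|/2}$.

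   Let $\chi$ be the characteristic function of $\Omega_1+\Omega_2$. For $t\ge0$ it is $e^{-(\pi+y)t}$ times a polynomial of degree at most $4k$. Since $y(m+1)\ge k^{17/16}$,
   $$\sum_{n\ne0}|\chi(n)|\le e^{-k^{17/16}/3}.$$
   Its spectrum $\hat\chi\ge0$ is rational of degree $O(k)$. By (5), it has mass at most $k^{-k/20}$ outside $|\omega|\le2k^{31/32}$.

3. *The spectrum.* Let $E$ be the Taylor polynomial of $\exp$ of degree $k-1$, and put $\Theta(\omega)=E(i\omega/2)/E(-i\omega/2)$. On the real line $|\Theta|=1$ and $\Theta(-\omega)=1/\Theta(\omega)$. For $|\omega|\le2k^{31/32}$, Taylor's theorem gives $|\Theta(\omega)-e^{i\omega}|\le C(ek^{-1/32})^k$.

   Thus $f=S(\Theta)\hat\chi$ is even, nonnegative, integrable and rational of degree $O(k)$. Since $S$ is Lipschitz on the unit circle, $\int|f-g\hat\chi|\le k^{-k/40}$ for large $k$.

At lag $n$, the inverse transform of $g\hat\chi$ is $\sum_j\gamma(j)\chi(n-j)$. So the LEG kernel with spectrum $f$ has rank $O(k)$ and error at most $Ck^{-k/40}$. Take $k$ to be a large multiple of $L/\log L$. □

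## 5 Lower bounds

In this section $A$ is any complex accretive $\ell\times\ell$ matrix with $\ell\ge1$, and $K(t)=\langle e^{-tA}b,b\rangle$. We say that $(A,b,\Lambda)$ *has error $\varepsilon$* if (2) holds. We always take $\varepsilon\le1$. Note that $\|T\|\le1$ and $\|b\|^2\le\gamma(0)+\varepsilon$.

### 5.1 A spectral zero prevents dissipation

**Lemma 2.** *Let $\gamma$ be an exponentially decaying autocovariance whose spectral density vanishes at $\theta_0$. If $(A,b,\Lambda)$ has error $\varepsilon>0$, then $\Lambda^2\le C\sqrt\varepsilon$, and for all integers $m\ge1$,*

$$\|b-T^{*m}T^mb\|^2\le(Cm)^{3\ell}\sqrt\varepsilon .$$

*The same holds with $T$ and $T^*$ exchanged.*

*Proof.* Put $A'=A+(\sqrt\varepsilon+i\theta_0)I$, $U=e^{-A'}$ and $v=(I-U)^{-1}b$. Then

$$\|v\|^2-\|Uv\|^2=\Re\langle(I+U)v,b\rangle=\|b\|^2+2\Re\sum_{n\ge1}\langle U^nb,b\rangle .$$

Adding $\Lambda^2$ and using (2), we obtain

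$$\Lambda^2+\|v\|^2-\|Uv\|^2\le\sum_{n\in\mathbb Z}e^{-|n|\sqrt\varepsilon}\big(\gamma(n)\cos n\theta_0+\varepsilon\big)\le C\sqrt\varepsilon .$$

This bounds $\Lambda^2$. Let $u(t)=(A'+A'^*)^{1/2}e^{-tA'}v$. Since $\|u(t)\|^2=-\frac d{dt}\|e^{-tA'}v\|^2$, it also shows that $\int_0^1\|u\|^2\le C\sqrt\varepsilon$.

We extend this bound beyond $[0,1]$ as in Turán's power-sum method [14]. Reduce $z^n$ modulo the characteristic polynomial of $e^{-A'/\ell}$, whose roots lie in the unit disc. For $n\le(m+1)\ell$, Newton's interpolation formula bounds the sum of the absolute coefficients of the remainder by

$$\sum_{i<\ell}\binom ni2^i\le(2e(m+1))^\ell .$$

The same coefficients express $u(t+n/\ell)$ in terms of $u(t+i/\ell)$, $0\le i<\ell$. Integrating over $0\le t\le1/\ell$ and summing over $n$ gives $\int_0^{m+1}\|u\|^2\le(Cm)^{3\ell}\sqrt\varepsilon$.

Since $b=v-Uv$,

$$\|b\|^2-\|T^mb\|^2\le\|b\|^2-\|U^mb\|^2=\int_0^m\|u(t)-u(t+1)\|^2dt\le(Cm)^{3\ell}\sqrt\varepsilon .$$

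The matrix $X=I-T^{*m}T^m$ satisfies $X^2\preceq X$, which proves the claim. For the last statement, note that $(A^*,b,\Lambda)$ has the same error. □

*Proof of the lower bound in case (d).* The Gram matrix of $b,Tb,\dots,T^\ell b$ is singular. For $i\le j$, Lemma 2 gives

$$\langle T^jb,T^ib\rangle=\langle T^{j-i}b,T^{*i}T^ib\rangle=\gamma(j-i)+O\big((C\ell)^{2\ell}\varepsilon^{1/4}\big).$$

On the other hand, the Toeplitz matrix $(\gamma(j-i))_{0\le i,j\le\ell}$ has least eigenvalue at least $(C\ell)^{-C}$. Indeed, a polynomial of degree at most $\ell$ with unit mean square on the circle has squared modulus at most $\ell+1$ there. So half of its mass lies at distance at least $1/(C\ell)$ from the zeros of $g$, which are finite in number and in order.

Comparing the two matrices gives $L\le C\ell\log(C\ell)$, and hence $\ell\gtrsim L/\log L$. □

### 5.2 Separating slow modes from fast modes

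Choose an orthonormal basis in which $A$ is upper triangular, with diagonal entries $\lambda_j$ ordered so that $c_j=\Re\lambda_j$ is nondecreasing. A *cut* is a number $c>0$ different from every $c_j$. Let $P_c$ be the spectral projection of $A$ onto the modes with $c_j<c$. In block form, $P_c=\left(\begin{smallmatrix}I&*\\0&0\end{smallmatrix}\right)$. Define

$$K_c(n)=\langle T^nP_cb,b\rangle\quad(n\in\mathbb Z),\qquad \Delta(c)=\prod_j\frac{c+c_j}{|c-c_j|}.$$

Since $\int_0^\infty\log\left|\frac{1+x}{1-x}\right|\frac{dx}x=\frac{\pi^2}2$, we have

$$\int_0^\infty\log\Delta(c)\,\frac{dc}c\le5\ell. \tag{6}$$

**Lemma 3** (Bounds for the projection)**.** *For every cut $c$ and every $t\ge0$:*

1. *$|(P_c)_{ij}|\le C\Delta(c)^C(c_i/c_j)^{1/4}$ whenever $c_i<c<c_j$. In particular $\|P_c\|,\|I-P_c\|\le C\ell\Delta(c)^C$.*
2. *$\|e^{-tA}(I-P_c)\|\le5^\ell e^{-ct/2}\|I-P_c\|$ and $\|e^{tA}P_c\|\le5^\ell e^{3ct/2}\|P_c\|$.*

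*Proof.*

1. By adding a small multiple of $I$ to $A$ and passing to the limit, we may assume all $c_j>0$. Let $f_1$ be the product of $(z-\lambda_j)/(z+\bar\lambda_j)$ over $c_j<c$, and let $f_2$ be the product over $c_j>c$. In the right half-plane each factor has modulus between $|\Re z-c_j|/(\Re z+c_j)$ and $1$. So $|f_1|\ge1/\Delta$ where $\Re z\ge c$, and $|f_2|\ge1/\Delta$ where $\Re z\le c$.

   The corona theorem gives $f=f_2u_2=1-f_1u_1$ with $\|f\|_\infty\le C\Delta^C$. This function satisfies $f(A)=P_c$. By the Poisson formula,
   $$f(A)=\int f(i\omega)F(\omega)\,d\omega,\qquad F(\omega)=\frac{(A-i\omega)^{-1}+(A^*+i\omega)^{-1}}{2\pi}\succeq0 .$$
   Triangularity makes $F_{jj}$ the Cauchy density with centre $\Im\lambda_j$ and scale $c_j$. Positivity gives $|F_{ij}|\le\sqrt{F_{ii}F_{jj}}$.

   Consider the interval $|\omega-\Im\lambda_i|\le\sqrt{c_ic_j}$. The mass of $F_{jj}$ inside it, and the mass of $F_{ii}$ outside it, are each at most $\sqrt{c_i/c_j}$. Cauchy–Schwarz on the two pieces gives $\int|F_{ij}|\le2(c_i/c_j)^{1/4}$.

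2. The restriction of $A$ to the range of either projection is accretive. Let $A'$ be its triangular form in an orthonormal basis, and let $c_j'=\Re A'_{jj}$. Accretivity gives $|A'_{ij}|\le2\sqrt{c_i'c_j'}$ for $i<j$.

   Conjugation by $\mathrm{diag}(5^j)$ multiplies these entries by $5^{i-j}$. After it, the off-diagonal part of the quadratic form is at most $\frac12\sum c_j'|x_j|^2$ in modulus. So the real part of the form lies between $\frac12\sum c_j'|x_j|^2$ and $\frac32\sum c_j'|x_j|^2$. Both bounds follow, since undoing the conjugation costs at most $5^\ell$. □

The next lemma says that the values at integer lags determine the slow modes, even when those modes are evaluated at zero or negative lags. Fix $c_*\ge2$ such that every nonzero pole of $S$ has modulus at least $e^{1-c_*}$.

**Lemma 4** (Rigidity of slow modes)**.** *Fix $n\in\mathbb Z$. If $(A,b,\Lambda)$ has error $\varepsilon$ and $c\ge c_*$ is a cut, then*

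$$|K_c(n)-\gamma_e(n)|\le\varepsilon\,\Delta(c)\,e^{Cc\ell}.$$

*Proof.* Let $d=\max(q-p,0)$ and $Q(z)=\det(z-T)\,z^p\phi(1/z)/\phi(0)$. This is a monic polynomial of degree $r=\ell+p$ with roots in $0<|z|\le1$. For $f$ analytic near these roots define

$$\mathcal E(f)=\langle f(T)b,b\rangle-\sum_{0<|z|<1}\operatorname{Res}\big(f(z)S(z)/z\big),$$

where the sum runs over poles of $S$. This functional vanishes on multiples of $Q$, and $|\mathcal E(z^j)|\le\varepsilon$ for $j>d$.

We must bound $\mathcal E(z^n\mathbf 1_{|z|>e^{-c}})$. It equals $\mathcal E(z^{d+1}u)$, where $u$ is the Hermite interpolation polynomial

$$u(z)=\frac1{2\pi i}\oint\frac{Q(\zeta)-Q(z)}{\zeta-z}\,\frac{\zeta^{n-d-1}}{Q(\zeta)}\,d\zeta .$$

The contour is the boundary of the annulus $e^{-c}<|\zeta|<2$. On it, the absolute coefficients in $z$ of the first fraction sum to at most $4^r$. On the outer circle $|Q|\ge1$. On the inner circle,

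$$|\zeta-e^{-\lambda_j}|\ge e^{-c}(1-e^{-|c-c_j|})\ge\frac{e^{-c}}2\,\frac{|c-c_j|}{c+c_j},$$

and each of the other $p$ factors of $Q$ is at least $e^{-c}/2$. Thus $|Q|\ge(2e^c)^{-r}/\Delta(c)$ there. So the absolute coefficients of $u$ sum to at most $\Delta(c)e^{Cc\ell}$. □

**Lemma 5** (A cut of size $\ell$)**.** *Fix $n\ge1$ and $0<\beta\le1$. There is a constant $C$ such that every triple with error $\varepsilon$ has a cut $c\in[c_*,C\ell]$ with these properties:*

1. *$\|T(I-P_c)\|\le\beta$.*
2. *$|K_c(\pm n)-\gamma_e(\pm n)|\le\varepsilon e^{C\ell^2}$.*
3. *If $P_cb=P_c(T^{n+1}y+\rho)$ and $\|y\|\le\|b\|$, then $|K_c(-n)|\le2\|b\|^2+C^\ell\|\rho\|$.*

*Proof.* By (6), for any $C_1\ge c_*$ some cut $c\in[C_1\ell,eC_1\ell]$ has $\log\Delta(c)\le5\ell$. Lemma 3 gives the first point once $C_1$ is large enough, and Lemma 4 gives the second. For the third, write

$$K_c(-n)=\langle TP_cy,b\rangle+\langle T^{-n}P_c\rho,b\rangle .$$

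The first point gives $\|TP_c\|\le2$, and Lemma 3 gives $\|T^{-n}P_c\|\le C^\ell$. □

*Proof of the lower bound in case (c).* Apply Lemma 5 with $n=q-p$, choosing $\beta$ so that $\beta(\gamma(0)+1)\le|\nu_n|/2$. Then

$$|\nu_n|\le|\gamma(n)-K(n)|+|K(n)-K_c(n)|+|K_c(n)-\gamma_e(n)|\le\varepsilon+\tfrac12|\nu_n|+\varepsilon e^{C\ell^2}.$$

Since $\nu_n\ne0$, this forces $\ell\gtrsim\sqrt L$. □

When $p\ge1$, the sequence $\gamma_e(-n)$ is unbounded, because its generating function has a pole inside the unit disc. For the rest of the paper we fix $n_0\ge1$ with

$$|\gamma_e(-n_0)|>2\gamma(0)+2. \tag{7}$$

*Proof of the lower bound in Theorem 3.* An exact representation of $\gamma_\delta$ has error $\delta$ for $\gamma$. By Lemma 2,

$$b=T^{n_0+1}y+\rho,\qquad y=T^{*(n_0+1)}b,\qquad\|\rho\|\le C^\ell\delta^{1/4}.$$

Take the cut of Lemma 5 with $n=n_0$ and $\beta=1$. The sequences $j\mapsto j^iz^j$, for distinct pairs $(i,z)$ with $z\neq0$, are linearly independent on $j\ge1$. Exactness therefore implies $K_c(j)=\gamma_e(j)+\delta e^{-j}$ for all $j\in\mathbb Z$. For small $\delta$, (7) and the third point of Lemma 5 give $C^\ell\delta^{1/4}\ge1$. □

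### 5.3 The cases with $q=p$

Here we look for a cut that is nearly orthogonal. Such a cut splits the process into a slow LEG process and nearly white noise. The slow part must then have sampled spectral density close to $g-\nu$, and the noise must have variance close to $\nu$.

Put $D=\frac14\log L$ and let $L$ be large. We may assume $\ell\le D^2$, since otherwise both lower bounds already hold. For a cut $c=e^x$, split $b$ orthogonally as $b'+b''$, where $b'$ keeps the coordinates with $c_j<c$. Write $P_cb=b'+\xi$, so that

$$K_c(n)=\langle T^n(b'+\xi),b'\rangle .$$

Let $w_j(x)=e^{-|x-\log c_j|/4}$, with $w_j=0$ if $c_j=0$. Put

$$V(x)=\sum_jw_j(x),\qquad E(x)=\sum_j|b_j|^2w_j(x).$$

Then $\int V\le8\ell$ and $\int E\le8\|b\|^2$. For $c_i<c<c_j$ we have $(c_i/c_j)^{1/4}=w_iw_j$. So Lemma 3 and Cauchy–Schwarz give

$$\|\xi\|\le C\Delta^CV\sqrt E,\qquad|\langle\xi,b'\rangle|\le C\Delta^CVE. \tag{8}$$

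Now suppose $x\in[D,3D]$ and $\log\Delta(e^x)\le L^{1/8}$. Then $|K_c(n)-\gamma_e(n)|\le1/(2L)$ for all $n\ge0$. For $n=0$ this follows from Lemma 4, since $c\le L^{3/4}$. For $n\ge1$ it follows from (2) and Lemma 3, since $c\ge L^{1/4}$. Consequently

$$\sup_{n\ge0}|\langle T^nb',b'\rangle-\gamma_e(n)|\le\|b\|\|\xi\|+1/L, \tag{9}$$

$$\big|\,\|b''\|^2+\Lambda^2-\nu\,\big|\le|\langle\xi,b'\rangle|+1/L. \tag{10}$$

*Proof of the lower bound in case (b).* By (6) and Markov's inequality, some $x\in[D,3D]$ satisfies

$$\log\Delta\le10\ell/D,\qquad V\le16\ell/D,\qquad E\le16\|b\|^2/D .$$

At this cut (9) and (10) hold, and (8) gives $\|\xi\|\le Ce^{C\ell/D}D^{-1/2}$.

But $\|\xi\|$ is bounded below by a positive constant. If $\nu<0$, this follows from (10). If $\nu>\mu$, then $\gamma_e(|n|)$ is not nonnegative-definite, so it has positive uniform distance from the nonnegative-definite sequences. The Hermitian extension of $\langle T^nb',b'\rangle$ is nonnegative-definite because $T$ is a contraction, so the claim follows from (9).

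Hence $e^{C\ell/D}\gtrsim\sqrt D$, which means $\ell\gtrsim D\log D$. □

In case (a) the sequence $\gamma_e(|n|)$ is a valid covariance, but its spectral density has a zero. To use that zero, we need $\xi$ to be much smaller.

*Proof of the lower bound in case (a).* Suppose $\ell\le\alpha D$, for a small constant $\alpha$ to be chosen. The constants below do not depend on $\alpha$.

1. *Most cuts are good.* Call $x$ good if $\log\Delta(e^x)\le1$ and $V(x)\le\eta_0$. We fix $\eta_0$ small enough that (8) gives $|\langle\xi,b'\rangle|\le E(x)/4$ at good points. The other points have measure at most $(5+8/\eta_0)\ell$, which is at most $D/4$ for small $\alpha$. Call $s\in[0,D]$ good if both $2D-s$ and $2D+s$ are good points.

2. *There is little variance at the middle scales.* Let $s_j=|\log c_j-2D|$ and
   $$M(s)=\sum_{s_j<s}|b_j|^2,\qquad W(s)=\sum_j|b_j|^2e^{-(s_j-s)_+/4}.$$
   The function $W$ is nondecreasing and at most $\|b\|^2$. It satisfies $W'=(W-M)/4$ almost everywhere, and $E(2D\pm s)\le W(s)$.

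   For good $s$, subtract the two instances of (10) at $2D\pm s$. This gives $M(s)\le W(s)/2+2/L$, and so $W'\ge(W-4/L)/8$. Good values fill measure at least $D/4$ in $[D/2,D]$. Therefore
   $$W(D/2)\le4/L+\|b\|^2e^{-D/32}.$$
   Choose a good $s\le D/2$ and cut at $c=e^{2D+s}$. By (8), $\|\xi\|\le Ce^{-D/64}$.

3. *The contradiction.* Restrict $A$ to the range of $P_c$, and use the vector $b'$ with no noise. By (9), this triple has error $Ce^{-D/64}$ for $\gamma_e(|n|)$, whose spectral density $g-\mu$ has a zero. Lemma 2 gives
   $$P_cb=b'+\xi=T^{n_0+1}y+\rho,\qquad\|y\|\le\|b\|,\qquad\|\rho\|\le C^\ell e^{-D/256}.$$
   Let $c'$ be the cut from Lemma 5 for the original triple, with $n=n_0$ and $\beta=1$. For large $L$ we have $c'<c$, so $P_{c'}b=P_{c'}P_cb$. Lemma 5 now yields
   $$|\gamma_e(-n_0)|\le2(\gamma(0)+\varepsilon)+C^\ell e^{-D/256}+\varepsilon e^{C\ell^2}.$$
   If $\alpha$ is small enough, the right side tends to $2\gamma(0)$ as $L\to\infty$. This contradicts (7).

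So $\ell>\alpha D$ for all large $L$. □

Together with Section 4, this completes the proofs of Theorems 2 and 3.

## 6 Extensions

- All results here concern scalar observations. The cut in Section 3 follows a level curve of a scalar function, so vector autoregressions need a different idea.
- The constants in Theorems 2 and 3 depend on the model and have not been optimized. In particular, the construction for case (d) is asymptotic and is not meant for computation. We do not know the leading constants.
- The lower bounds of Theorem 2 also apply to uniform approximation on all of $\mathbb R$, for any kernel whose values at the integers are $\gamma$. The upper bounds concern the integer lags only. It would be interesting to know which rates survive on irregular grids.
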